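# A Test Set Inside the Training Set: The Optimal Generalization Bound When Uniform Convergence Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform convergence (UC) can be vacuous for models that generalize, and proofs of generalization in such settings have been tailored to particular distributions. We determine the best possible generalization bound when the inputs have high effective dimension. Replace each training input by its projection onto the span of the other training inputs. We prove that these points act as a fresh test set, simultaneously for all gradient-trained networks of any depth whose upper layers have bounded norm. The labels are arbitrary, and the inputs need only have comparable norms and be nearly orthogonal after a regularized whitening. For general networks we identify a quantity, the *orbit loss*, below which no bound computed from the network and the training set can go. We estimate it from the training set, with an error that vanishes as the effective dimension grows. Consequently, the worst test loss among near-max-margin networks can be read off from the data. In the linear problem of Nagarajan and Kolter, below the UC threshold, our bound certifies near-max-margin classifiers, whereas no such bound can certify the ground truth classifier.

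## 1 Introduction

A generalization bound takes a trained model and its training set and returns a guarantee on the test loss. Most bounds add a complexity term to the training loss. Nagarajan and Kolter (2019) showed that this recipe can fail on models that generalize. In their linear example, the classifier obtains most of its training margin by memorizing high-dimensional junk features, and a much smaller signal component decides its test predictions.

Glasgow, Wei, Wootters and Ma (2022) proved that near-max-margin models generalize in this example and in an XOR problem, even where UC and classical margin bounds fail. Their proofs use the signal directions of these two distributions. They asked for broader tools, and for results on gradient descent solutions whose margin is not near-maximal. For the linear problem, they also showed that a weaker margin condition suffices when the classifier lies in the span of the data.

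This leaves a basic question. Is there one bound, computed without knowing the signal, that succeeds wherever any bound could? We show that there is, whenever the effective dimension exceeds the sample size by a polylogarithmic factor.

1. **Gradient-trained networks.** We build $n$ *virtual points* from the training inputs. The loss on these points estimates the test loss from both sides, uniformly over networks whose first layer moves within the span of the data (Theorem 3.1). Training need not converge, be stable, or stay in a kernel regime.
2. **The optimal bound.** No valid bound can be smaller than the worst test loss obtained by rotating the first layer while fixing the training inputs (Theorem 3.2). An explicit bound attains this value up to a small error (Theorem 3.3).
3. **Extremal margins.** Whenever all near-max-margin networks generalize with a small test margin, our bound proves it, at any depth (Corollary 3.5). In the linear problem it certifies the overfitted max-margin classifier in a range where the ground truth cannot be certified (Theorem 3.6).

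The same method gives a learning guarantee for every distribution with second moments (Theorem 3.8). For XOR with junk variance $\sigma^2$ in dimension $d$, it needs $n\gg 1+d\sigma^4$ samples. The max-margin guarantee needs $n\gtrsim d\sigma^2$.

Our main technique is to evaluate each training point with its own contribution to the first layer removed. This restores the symmetry between training and test points. The complexity that remains involves only the off-diagonal entries of a Gram matrix, whereas classical bounds pay for its diagonal.

### 1.1 Additional Related Work

Bartlett and Long (2021) rule out tight bounds that depend only on the model. Gastpar et al. (2024) rule out bounds that are tight for all distributions and algorithms. We identify the best attainable value on each instance of a large class.

Surrogate predictors (Negrea et al., 2020) and uniform convergence of interpolators (Koehler et al., 2021) avoid the failure of UC by using the structure of the distribution. So do analyses of gradient descent on cluster data (Frei et al., 2022; Xu et al., 2024). Our proofs use covariance splitting, as in Bartlett et al. (2020), but our estimate does not require knowing the split.

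Subtracting an example's own term goes back to the leave-one-out bound of Jaakkola and Haussler (1999), refined by Vapnik and Chapelle (2000). Those bounds concern the expected error of the solution of a convex problem. Weston (1999) turned the idea into a training objective. Recently, Litman and Guo (2026) expressed the expected generalization gap through self-influences, and Göring et al. (2026) gave cross-fitted certificates based on learned representations. Our estimates are uniform over networks and need no retraining. The symmetrization is a transductive argument in the style of Foster et al. (2019), with kernel values used as features as in Balcan and Blum (2006).

The geometry has a precedent in factor analysis. With samples and variables exchanged, our virtual points are the "images" of Guttman (1953), and the rotational ambiguity is factor indeterminacy (Guttman, 1955). Rotation invariance is also a classical source of lower bounds for learning algorithms (Ng, 2004).

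## 2 Preliminaries

The sample $S=\{(x_i,y_i)\}_{i\le n}$, with $n\ge3$, is drawn i.i.d. from a distribution $\mathcal D$ with inputs in $\mathbb R^d$. Let $X$ have columns $x_i$, and put $G=X^\top X$ and $\Sigma=\mathbb E\,xx^\top$. We fix a failure probability $\delta$. The letter $C$ denotes constants depending only on $\delta$. All suprema and selections are assumed measurable.

▶ **Model.** A network is $f(x)=F(Wx)$. Here $W\in\mathbb R^{m\times d}$ is the first layer, and the *head* $F$ belongs to a class $\mathcal F$. Write $W=W_\parallel+W_\perp$, where the rows of $W_\parallel$ lie in the span of the training inputs and $W_\perp X=0$. Let
$$\|W\|_S^2=\frac1n\sum_i\|Wx_i\|^2 .$$
We ask only that the heads obey a classical norm-based bound.

**Definition 2.1 (Regular Heads).** The class $\mathcal F$ is *$\Lambda$-regular* if its members are $\Lambda$-Lipschitz and, for all $o_i\in\mathbb R^m$ and all vectors $g_i$ in any Euclidean space,
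$$\mathbb E_\varepsilon\sup_{F\in\mathcal F,\ \|W\|_F\le1}\sum_i\varepsilon_iF(o_i+Wg_i)\le\Lambda\Big(\sum_i\|o_i\|^2+\|g_i\|^2\Big)^{1/2},$$
where the $\varepsilon_i$ are independent random signs.

The identity head, which gives linear classifiers, is $1$-regular. ReLU networks of depth $L$ whose upper layers have Frobenius norms at most $M_2,\dots,M_L$ are regular with $\Lambda=3\sqrt{L+\log m}\,\prod_lM_l$ (Lemma B.1). We fix a $\Lambda$-regular class throughout.

▶ **Data Distribution.** We assume nothing about the labels. For $\lambda>0$, let $\hat x=(n\Sigma+n\lambda I)^{-1/2}x$.

**Definition 2.2 (Spread Inputs).** The distribution $\mathcal D$ is *$(t,\lambda)$-spread* if, for independent inputs $x_1,\dots,x_n,x_1',\dots,x_n'$,
$$\Pr\big[\tfrac12\le\|\hat x\|^2\le2\big]\ge1-\frac tn,\qquad \mathbb E\max_{i\le n}\sum_{j\le n}\langle\hat x_i,\hat x_j'\rangle^2\le\Big(\frac t{\log n}\Big)^2 .$$

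Our results are useful when $t$ is small. No independence between coordinates is required. Lemma B.3 verifies the following examples.

**Linear and XOR problems.** In Glasgow et al. (2022), an input is a signal plus junk. In the linear problem the signal is $y\mu$, for a unit vector $\mu$ and a uniform sign $y$. In XOR it is uniform on $\{\pm\mu_1,\pm\mu_2\}$, with $\mu_1,\mu_2$ orthonormal and label $+1$ exactly on $\pm\mu_1$. The junk is uniform on a sphere in the orthogonal complement, with variance $\sigma^2$ per direction. Put $\kappa=n/(d\sigma^2)$. Both problems are spread with
$$\lambda=1/\kappa,\qquad t=C\log n\,\sqrt{n/d+\min(1,\kappa)^2/n}.\tag{1}$$

**Gaussian inputs.** Let $\lambda$ solve $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}=n$, and put $\mathrm{df}=\operatorname{tr}\Sigma^2(\Sigma+\lambda)^{-2}$. Then $N(0,\Sigma)$ is spread with $t=C\log n\sqrt{(\mathrm{df}+\log n)/n}$. The ratio $\mathrm{df}/n$ governs the variance of minimum-norm regression. Up to logarithms, our regime is therefore that of benign overfitting.

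### 2.1 Background and Definitions on Generalization Bounds

Unless stated otherwise, the loss $\ell(p,y)$ takes values in $[0,1]$ and is $1/\gamma$-Lipschitz in $p$. The main example is the ramp loss $\min(1,(1-yp/\gamma)_+)$. The test loss is $\mathcal L_{\mathcal D}(f)=\mathbb E\,\ell(f(x),y)$.

**Definition 2.3 (Valid Bound).** A function $B(f,S)$ is *valid* on a class $\Omega$ of distributions if, for every $\mathcal D\in\Omega$,
$$\Pr_{S\sim\mathcal D^n}\big[\mathcal L_{\mathcal D}(f)\le B(f,S)\text{ for all networks }f\big]\ge1-\delta .$$

A valid bound may use the weights and the data in any way, and may return $1$ outside a preferred class. The definition includes UC bounds, margin bounds and compression bounds. It excludes bounds that use side information about the training algorithm.

**Definition 2.4 (Orbit Loss).** The *orbit loss* of $f$ is
$$\mathcal L^{\rm orb}_{\mathcal D}(f,S)=\sup\{\mathcal L_{\mathcal D}(f\circ Q):\ Q\text{ orthogonal},\ Qx_i=x_i\text{ for all }i\}.$$

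It is at least the test loss, with equality when $W_\perp=0$.

**Definition 2.5 (Virtual Loss).** Suppose $d\ge2n$. The *virtual point* $\tilde x_i$ is the orthogonal projection of $x_i$ onto $\operatorname{span}\{x_j:j\ne i\}$. Let $N$ be the matrix with zero diagonal and
$$N_{ij}=-\langle x_i-\tilde x_i,\ x_j-\tilde x_j\rangle\qquad(i\neq j).$$
Let $N_+$ be $N$ with its negative eigenvalues set to zero. A *completion* is a tuple $\zeta_1,\dots,\zeta_n$ that is orthogonal to all training inputs and has Gram matrix $N_+$. The *virtual loss* is
$$\mathcal V(f,S)=\max_{\text{completions}}\ \frac1n\sum_i\ell\big(f(\tilde x_i+\zeta_i),y_i\big).$$

This definition has no tuning parameters. When $W_\perp=0$ the completion has no effect, and $\mathcal V$ is the average loss on the virtual points.

## 3 Main Results

The rows of the gradient with respect to the first layer are combinations of training inputs. So gradient descent and SGD, with any loss and with momentum, produce a first layer $W_0+W$ with $W_\perp=0$, where $W_0$ is the initialization. Weight decay on a fixed schedule only rescales $W_0$. KKT points of the max-margin problem have the same form with $W_0=0$.

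**Theorem 3.1 (Virtual Points Are a Test Set).** *Let $\mathcal D$ be $(t,\lambda)$-spread with $t\le1/C$. Fix $u\ge0$ and a matrix $W_0$, and put $u_0^2=\mathbb E\|W_0x\|^2$. With probability at least $1-\delta$, every network $f(x)=F((W_0+W)x)$ with $W_\perp=0$ and $\|W\|_S\le u$ satisfies*
$$\Big|\mathcal L_{\mathcal D}(f)-\frac1n\sum_i\ell\big(F(W_0x_i+W\tilde x_i),y_i\big)\Big|\le\frac{C\Lambda}\gamma\Big(tu+\frac{u_0}{\sqrt n}\Big)+\frac C{\sqrt n}.$$

The first layer enters only through the size of its preactivations. The classical bound has $\|W\|_F\sqrt{\operatorname{tr}\Sigma/n}$ in place of $tu$. In the linear and XOR problems with $\kappa=O(1)$, that term has order $u$, so we gain a factor of $t$. This is consistent with the impossibility results for UC, which compare the test loss with the *training* loss.

The next theorem limits every bound. It holds for any distribution and any bounded loss, including the $0/1$ loss.

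**Theorem 3.2 (No Bound Beats the Orbit Loss).** *Let $B$ be valid on the set of rotations of $\mathcal D$. Let $f$ be the output of any algorithm on $S\sim\mathcal D^n$, and let $U$ be an independent uniformly random orthogonal matrix. With probability at least $1-\delta$,*
$$B(f\circ U^{-1},US)\ge\mathcal L^{\rm orb}_{\mathcal D}(f,S).$$

The matrix $U$ writes the network and the data in random coordinates. It can be omitted when $B$ does not depend on the choice of orthonormal coordinates.

Our main theorem shows that this limit is attained.

**Theorem 3.3 (The Optimal Bound).** *Let $\mathcal D$ be $(t,\lambda)$-spread with $t\le1/C$. Fix $u,b\ge0$, call a network admissible if $\|W\|_S\le u$ and $\|W_\perp\|_F\le b$, and put*
$$\mathcal E(u,b)=\frac{C\Lambda}\gamma\big(tu+b\sqrt{t\lambda}\big)+\frac C{\sqrt n}.$$
*With probability at least $1-\delta$, every admissible network satisfies*
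$$\big|\mathcal V(f,S)-\mathcal L^{\rm orb}_{\mathcal D}(f,S)\big|\le\mathcal E(u,b).$$
*Let $B^*=\mathcal V+\mathcal E(u,b)$ on admissible networks and $B^*=1$ on all others. Then:*

1. *$B^*$ is valid on the class of all $(t,\lambda)$-spread distributions.*
2. *For any $B$, $f$ and $U$ as in Theorem 3.2, with probability at least $1-2\delta$, if $f$ is admissible then $B^*(f,S)\le B(f\circ U^{-1},US)+2\mathcal E(u,b)$.*

The competing bound may be designed with full knowledge of $\mathcal D$ up to rotation. Our bound uses only the two numbers $t$ and $\lambda$, and only in its error term.

**Remark 3.4.** The $0/1$ loss lies between the ramp loss and the shifted ramp $\min(1,(-yp/\gamma)_+)$. Applying the theorem to both shows that $B^*$ is optimal for the $0/1$ loss up to this shift of the margin. We do not claim that the maximum over completions can be computed efficiently. It exceeds the average loss on the virtual points by at most $(\Lambda/\gamma)\|W_\perp\|_F\sqrt{\|N_+\|/n}$.

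We turn to extremal margins. Suppose $y\in\{\pm1\}$ and $F(cp)=cF(p)$ for all heads and all $c>0$. Let $\gamma^*(S)$ be the supremum of the margin $\min_iy_if(x_i)$ over networks with $\|W\|_F\le1$, and assume it is positive. For $\epsilon<1$, let $\mathcal M_\epsilon(S)$ consist of the networks with $\|W\|_F\le1$, $\|W\|_S\le u$ and margin at least $(1-\epsilon)\gamma^*(S)$.

**Corollary 3.5 (Extremal Margin Bounds Can Be Read from the Data).** *Under the assumptions of Theorem 3.3, with probability at least $1-\delta$,*
$$\Big|\sup_{f\in\mathcal M_\epsilon(S)}\mathcal L_{\mathcal D}(f)-\sup_{f\in\mathcal M_\epsilon(S)}\mathcal V(f,S)\Big|\le\mathcal E\big(u,\sqrt{2\epsilon}\big).$$

In the linear problem, Glasgow et al. (2022) show that UC fails for $\kappa<1$. In that range, having zero test error is not enough to be certified.

**Theorem 3.6 (Max-Margin Can Be Certified, the Ground Truth Cannot).** *Consider the linear problem with $\mu$ uniform on the unit sphere. Suppose $\kappa<1$ and*
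$$\eta:=\log n\,\sqrt{(1+d\sigma^4)/n}\le(1-\kappa)/C .$$
*Each of the following holds with probability at least $1-2\delta$.*

1. *With the ramp loss, $\gamma=\sqrt\kappa/4$, $u=\sqrt{3/\kappa}$ and $b=\sqrt\kappa/10$, the bound $B^*$ is at most $C\sqrt\eta$ on every $(1-\kappa/200)$-max-margin classifier.*
2. *Any given bound on the $0/1$ loss that is valid for all $\mu$ assigns the classifier $x\mapsto\langle\mu,x\rangle$ a value of at least $1-16\sigma^2/(1-\kappa)^2$.*

For small $\sigma$, the first part applies once $n\gg(1+d\sigma^4)\log^2n$. Up to the logarithm, this is where learning becomes possible in the Gaussian version of the problem (see Giraud and Verzelen, 2019).

The error term $tu/\gamma$ cannot be avoided by any estimator.

**Proposition 3.7 (The Error Term Is Necessary).** *Let $d\ge n\ge C$, and use the ramp loss with $\gamma\ge1$. Draw $\mu\sim N(0,I/n)$, let $y$ be a uniform sign, and let $x\sim N(y\mu,I)$. For any function $\widehat{\mathcal L}(w,S)$, with probability at least $1/3$ there is a linear classifier $w$ in the span of the data with $\|w\|_S\le4\sqrt{d/n}$ and*
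$$|\widehat{\mathcal L}(w,S)-\mathcal L_{\mathcal D}(w)|\ge1/(12\gamma).$$

For $Cn\log^2n\le d\le n^2/\log n$, these distributions are spread with $t=C\log n\sqrt{n/d}$, so $tu/\gamma=O(\log n/\gamma)$. This term is thus sharp up to $\log n$. When $d=\Theta(n)$, the proposition shows that no estimator is accurate at the scale of the preactivations, so some assumption of high dimension is needed.

Finally, minimizing the loss with each example's own term removed gives a learning guarantee. This result does not need Definition 2.2.

**Theorem 3.8 (Learning without Uniform Convergence).** *Let $\mathcal D$ have finite second moments and $\mathbb E\langle x,x'\rangle^2\le\rho^2$ for independent inputs $x,x'$. Let $F,a_1,\dots,a_n$ minimize*
$$\frac1n\sum_i\ell\Big(F\Big(\sum_{j\ne i}a_j\langle x_j,x_i\rangle\Big),y_i\Big)\quad\text{subject to}\quad\sum_j\|a_j\|^2\le\frac1{\rho\sqrt n},$$
*and let $\hat f(x)=F(\sum_ja_j\langle x_j,x\rangle)$. Then*
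$$\mathbb E\,\mathcal L_{\mathcal D}(\hat f)\le\inf_{F\in\mathcal F,\ \|W\|_F\le1}\mathcal L_{\mathcal D}(F\circ W)+\frac{C\Lambda}\gamma\Big(\frac{\rho^2}n\Big)^{1/4}+\frac C{\sqrt n}.$$

For XOR we may take $\rho^2=1+d\sigma^4$. The ReLU network with rows $\pm\mu_1/2,\pm\mu_2/2$ and output weights $\frac12(1,1,-1,-1)$ has margin $1/4$. So the expected error is $O\big(((1+d\sigma^4)/n)^{1/4}\big)$, which is small for large $n$ whenever $\kappa\gg\sigma^2$. In contrast, the near-max-margin networks of Glasgow et al. (2022) can fail once $\kappa$ is below a positive constant.

**Key intuitions.** Take the linear problem and pretend that the junk vectors are exactly orthogonal. Let $\mu_\parallel$ be the projection of $\mu$ onto the span of the data, so that $\|\mu_\parallel\|^2\approx\kappa/(1+\kappa)$. Projecting $x_i$ onto the other inputs deletes its junk and leaves $\tilde x_i\approx y_i\mu_\parallel$. A classifier in the span sees a fresh example in the same way, up to small noise.

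The data reveal the length of $\mu-\mu_\parallel$ but not its direction. The completions are approximately $\zeta_i=y_iv$, where $v$ ranges over all candidates for this missing vector. The best margin that can be certified for $w$ is therefore
$$\langle w,\mu_\parallel\rangle-\frac{\|w_\perp\|}{\sqrt{1+\kappa}}.$$
A near-maximal margin forces $w_\perp$ to be small, so the first term wins. A merely large margin does not. For $w=\mu$ the expression equals $(\kappa-1)/(\kappa+1)$, which changes sign at the UC threshold.

## 4 Conclusion

For spread inputs, we have determined the best generalization bound that can be computed from a network and its training set. For networks in the span of the data it recovers the test loss itself, whether or not the margin is near-maximal.

Two limitations remain. First, our results decide whether a given run of gradient descent has generalized, but do not predict that it will. Second, we remove memorization only in the first layer, or in a layer fed by fixed features. When $d\ll n$ and a network memorizes through learned hidden features, we do not know whether a virtual test set exists.

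## A Proof Overview

The proofs of Theorems 3.1 and 3.3 have three steps.

1. Deleting each example's own term makes training and test points exchangeable. This gives a uniform bound for every distribution and every kernel (Lemma C.1).
2. Every spread distribution splits into a signal part of low complexity and a junk part with a nearly diagonal Gram matrix (Lemma C.2). The split is unknown to the bound.
3. The data determine what we need from the split (Lemma C.3). The distance from $x_i$ to $\tilde x_i$ gives the size of the term to delete. The matrix $N_+$ gives the geometry of the signal outside the span.

Proposition C.4 combines these steps and shows that one unknown completion acts as a test set for all networks. Rotations fixing the data move this completion to every other one, which yields the orbit loss.

## B Auxiliary Lemmas

For matrices, $\|\cdot\|$ is the operator norm. We use the contraction inequality for random signs (Ledoux and Talagrand, 1991). We also use $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite $A,B$ (Bhatia, 1997, Theorem X.1.1).

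**Lemma B.1.** *Let $L\ge2$ and $M=\prod_{l=2}^LM_l$. The scalar heads $F(p)=W_L\operatorname{relu}(\cdots W_2\operatorname{relu}(p))$ with $\|W_l\|_F\le M_l$ form a $3M\sqrt{L+\log m}$-regular class.*

*Proof.* Each head is $M$-Lipschitz. Let $Y$ be the supremum in Definition 2.1, and let $K^2=\sum_i(\|o_i\|^2+\|g_i\|^2)$. The peeling lemma of Golowich et al. (2018) states that, for any set of tuples of vectors $(h_i)$ and any $\tau>0$,
$$\mathbb E\sup_{h,\,\|W\|_F\le R}e^{\tau\|\sum_i\varepsilon_i\operatorname{relu}(Wh_i)\|}\le2\,\mathbb E\sup_he^{\tau R\|\sum_i\varepsilon_ih_i\|}.$$
Applying it $L-2$ times gives
$$\mathbb Ee^{\tau Y}\le2^{L-2}\,\mathbb E\exp\Big(\tau M\sup_{\|W\|_F\le1}\Big\|\sum_i\varepsilon_i\operatorname{relu}(o_i+Wg_i)\Big\|\Big).$$

Put $\beta_j^2=\sum_io_{ij}^2$, $\Gamma^2=\sum_i\|g_i\|^2$ and $v_{ij}=(o_{ij}/\beta_j,\,g_i/\Gamma)$, with $0/0=0$. Neuron $j$ has preactivation $\langle(\beta_j,\Gamma w_j),v_{ij}\rangle$, and $\sum_j\|(\beta_j,\Gamma w_j)\|^2\le K^2$. By homogeneity, the last supremum is at most
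$$K\max_j\sup_{\|e\|\le1}\Big|\sum_i\varepsilon_i\operatorname{relu}\langle e,v_{ij}\rangle\Big|.$$
Bound the maximum of the exponentials by their sum and apply contraction. Since $\sum_i\|v_{ij}\|^2\le2$, the bounded differences inequality then gives
$$\mathbb Ee^{\tau Y}\le2^{L-1}\sum_j\mathbb Ee^{\tau MK\|\sum_i\varepsilon_iv_{ij}\|}\le2^{L-1}m\,e^{\sqrt2\tau MK+(\tau MK)^2}.$$
Apply Jensen's inequality with $\tau MK=\sqrt{L+\log m}$. ∎

**Lemma B.2 (Rudelson's inequality; Vershynin, 2012, Theorem 5.48).** *Let $Y_1,\dots,Y_n$ be i.i.d. vectors. Put $M=n\mathbb EY_1Y_1^\top$ and $q=\log n\cdot\mathbb E\max_i\|Y_i\|^2$. Then*
$$\mathbb E\Big\|\sum_iY_iY_i^\top-M\Big\|\le C\big(\sqrt{\|M\|q}+q\big).$$
*In particular, $\mathbb E\|\sum_iY_iY_i^\top\|\le C(\|M\|+q)$.*

**Lemma B.3.** *The examples of Section 2 are spread with the stated parameters, provided $d\ge4n$ in (1). For $d\ge4n$ and any $\mu$, the mixture in Proposition 3.7 is spread with $\lambda=d/n$ and $t=C\log n\sqrt{n/d+\log n/n}$.*

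*Proof.* In the linear and XOR problems, the whitened signal has squared norm at most $\min(2,\kappa)/n$. The whitened junk has squared norm $d'/(n+d)\in[\frac12,1]$, where $d'\in\{d-1,d-2\}$. Given $x_i$, its junk inner products with the $\hat x_j'$ are independent and sub-Gaussian at scale $C/\sqrt d$. Bernstein's inequality and a union bound over $i$ give (1).

For Gaussian inputs, the covariance $\hat\Sigma$ of $\hat x$ has trace $1$ and norm at most $1/n$. So the norm condition fails with probability at most $2e^{-n/C}$. Given $x_i$, the sum $\sum_j\langle\hat x_i,\hat x_j'\rangle^2$ is $\hat x_i^\top\hat\Sigma\hat x_i$ times a $\chi^2_n$ variable. By Bernstein's inequality, $\mathbb E\max_i\hat x_i^\top\hat\Sigma\hat x_i\le C(\mathrm{df}+\log n)/n^2$, and the largest of the $\chi^2_n$ variables has conditional mean at most $Cn$.

In the mixture, the coordinate of $\hat x$ along $\mu$ is sub-Gaussian at scale $C/\sqrt n$, and contributes $C\log n/n$ to the second condition. The other coordinates are $N(0,I/(n+d))$ and contribute $Cn/d$. The norm condition again fails with exponentially small probability. ∎

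## C Proofs for General Distributions

### C.1 Technical Lemmas

**Lemma C.1 (Symmetrization after Deleting Own Terms).** *Let $\mathcal D$ be any distribution. Fix vector-valued maps $o$ and $\phi$, a real function $k$ of two inputs, and $\nu,\alpha>0$. For $F\in\mathcal F$, $\|V\|_F\le\nu$ and $A=(a_1,\dots,a_n)$ with $\|A\|_F\le\alpha$, put*
$$f(x)=F\Big(o(x)+V\phi(x)+\sum_ja_jk(x_j,x)\Big).$$
*Let $f^{-i}$ be the same function without the term $j=i$. Then*
$$\mathbb E\sup_{F,V,A}\Big|\mathcal L_{\mathcal D}(f)-\frac1n\sum_i\ell(f^{-i}(x_i),y_i)\Big|\le\frac{8\Lambda}\gamma\Big(\frac{\mathbb E\|o\|^2+\nu^2\mathbb E\|\phi\|^2}n+\alpha^2\,\mathbb Ek(x,x')^2\Big)^{1/2}+\frac2{\sqrt n}.$$

*Proof.* Draw $n$ further examples, indexed $n+1,\dots,2n$. By Jensen's inequality we may replace $\mathcal L_{\mathcal D}(f)$ by the average loss on them. For $i\le2n$, define $g_i\in\mathbb R^{2n}$ by $(g_i)_j=k(x_j,x_i)\mathbf 1_{j\ne i}$. Pad $A$ with $n$ zero columns and set
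$$h_i=\ell\big(F(o(x_i)+V\phi(x_i)+Ag_i),y_i\big).$$
For $i\le n$ this is the loss of $f^{-i}$. For $i>n$ it is the loss of $f$.

Let $\mathcal H\subset[0,1]^{2n}$ be the set of all such vectors, where $A$ now ranges over *all* $m\times2n$ matrices with $\|A\|_F\le\alpha$. Permuting the $2n$ examples permutes the coordinates of $\mathcal H$, because this ball is invariant under column permutations. Swapping examples $i$ and $n+i$ at random therefore gives
$$\mathbb E\sup_{\mathcal H}\Big|\sum_{i\le n}(h_{n+i}-h_i)\Big|\le2\,\mathbb E\sup_{\mathcal H}\Big|\sum_{i\le n}\varepsilon_ih_i\Big|\le2\sqrt n+4\,\mathbb E\sup_{\mathcal H}\sum_{i\le n}\varepsilon_ih_i .$$
The second inequality follows by centering at one element of $\mathcal H$.

Contraction removes $\ell$ at a cost of $1/\gamma$. The matrix $(V/\nu,\,A/\alpha)/\sqrt2$ has Frobenius norm at most $1$, and it acts on the vectors $\sqrt2(\nu\phi(x_i),\,\alpha g_i)$. Apply Definition 2.1, Jensen's inequality and $\mathbb E\|g_i\|^2\le2n\,\mathbb Ek^2$, and divide by $n$. ∎

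**Remark (No distributional assumption).** Fix $\rho$ and let $k$ be the inner product clipped to $[-\rho,\rho]$. Say that a sample *passes* if $|\langle x_i,x_j\rangle|\le\rho$ for all $i\ne j$. If $n+1$ points fail, at most two of them can be deleted to leave a passing sample. So the probability that $S$ passes and clipping affects a fresh point is at most $2/(n+1)$. For first layers $AX^\top$ with $\|A\|_F\le\alpha$, we obtain a bound valid on *all* distributions. It returns $\frac1n\sum_i\ell(f^{-i}(x_i),y_i)+C(\Lambda\alpha\rho/\gamma+n^{-1/2})$ if $S$ passes, and $1$ otherwise.

**Notation.** For the rest of this subsection, $\mathcal D$ is $(t,\lambda)$-spread with $t\le1/C$. Divide the inputs by $\sqrt{n\lambda}$ and multiply the first layers by $\sqrt{n\lambda}$. This preserves $\hat x$, $u$, $u_0$ and $b\sqrt\lambda$, so we may assume $n\lambda=1$. Put
$$H=(I+n\Sigma)^{-1},\qquad T=I-H,\qquad\theta=t/\log n .$$
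Then $\hat x=H^{1/2}x$ and $T=n\mathbb E\,\hat x\hat x^\top$. Let $v(x)=\hat x^\top T\hat x$. By Definition 2.2 and Jensen's inequality,
$$\mathbb E\max_iv(x_i)\le\theta^2,\qquad\mathbb E\langle\hat x,\hat x'\rangle^2\le\theta^2/n.\tag{2}$$
Since $\mathbb E\|\hat x\|^2\ge1/4$, Cauchy–Schwarz gives $d\ge n/(16\theta^2)\ge2n$.

Let $P$ project onto the eigenvectors of $T$ with eigenvalue above $\theta$. Write $z=Px$ and $\xi=x-z$, and put $\hat z=H^{1/2}z$ and $\hat\xi=H^{1/2}\xi$. Let $Z,\Xi,\hat Z,\hat\Xi$ be the corresponding sample matrices. Put
$$J=\Xi^\top\Xi,\qquad D=\operatorname{diag}(\|\hat x_i\|^2).$$
Then $G=Z^\top Z+J$ and $X^\top\Xi=J$.

**Lemma C.2 (Signal and Junk).** *With probability at least $1-\delta/2$:*

1. *$\frac12I\preceq D\preceq2I$ and $\max_i\|\hat z_i\|^2\le Ct$;*
2. *$I+ZZ^\top\succeq\frac12H^{-1}$ on the range of $P$;*
3. *$\|J-D\|\le Ct$, and hence $J\preceq3I$ and $G\succeq\frac14I$.*

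*Proof.* The bound on $D$ fails with probability at most $t$. Since $\|\hat z\|^2\le v(x)/\theta$, (2) gives $\mathbb E\max_i\|\hat z_i\|^2\le\theta$. Markov's inequality proves item 1.

Lemma B.2 applied to $\hat z$ gives $\mathbb E\|\hat Z\hat Z^\top-TP\|\le C\sqrt t$. So, except with probability $C\sqrt t$, we have $H+\hat Z\hat Z^\top\succeq H+T-\frac12I=\frac12I$ on the range of $P$. Conjugating by $H^{-1/2}$ proves item 2.

For item 3, let $O$ be the off-diagonal part of $\hat\Xi^\top\hat\Xi$. For a uniformly random subset $\mathcal I\subset[n]$, the matrix $O$ is four times the expectation of its $\mathcal I\times\mathcal I^c$ block. Hence $\mathbb E\|O\|\le4\mathbb E\|\hat\Xi^\top\hat\Xi'\|$, where the prime denotes an independent sample. Conditionally on that sample, apply Lemma B.2 to the vectors $\hat\Xi'^\top\hat\xi_i$:
$$\mathbb E\|\hat\Xi^\top\hat\Xi'\|^2\le C\,\mathbb E\|T^{1/2}\hat\Xi'\|^2+C\log n\cdot\mathbb E\max_i\sum_j\langle\hat\xi_i,\hat\xi_j'\rangle^2.\tag{3}$$

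For the first term, take $Y=T^{1/2}\hat\xi$. Then $\|n\mathbb EYY^\top\|=\|T^2(I-P)\|\le\theta^2$ and $\|Y\|^2\le v(x)$. Lemma B.2 bounds this term by $C\theta^2\log n$.

For the second term, write $\langle\hat\xi,\hat\xi'\rangle=\langle\hat x,\hat x'\rangle-\langle\hat z,\hat z'\rangle$, and put $Y_j=T^{-1/2}\hat z_j'$. Then $n\mathbb EY_jY_j^\top=P$ and $\|Y_j\|^2\le v(x_j')/\theta^2$. Also
$$\sum_j\langle\hat z_i,\hat z_j'\rangle^2\le v(x_i)\Big\|\sum_jY_jY_j^\top\Big\|.$$
By independence, (2) and Lemma B.2, the expected maximum of the right side is at most $C\theta^2\log n$. So (3) is at most $C\theta^2\log^2n=Ct^2$.

The diagonal of $\hat\Xi^\top\hat\Xi$ has entries $D_{ii}-\|\hat z_i\|^2$. Markov's inequality now gives $\|\hat\Xi^\top\hat\Xi-D\|\le Ct$. Finally, $J=\hat\Xi^\top H^{-1}\hat\Xi$, and $I\preceq H^{-1}\preceq(1-\theta)^{-1}I$ on the range of $I-P$. ∎

Let $\Pi=I-XG^{-1}X^\top$, and let $\tilde D=\operatorname{diag}(\|x_i-\tilde x_i\|^2)$.

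**Lemma C.3 (What the Data Determine).** *On the event of Lemma C.2:*

1. *$\|\tilde D-D\|\le Ct$;*
2. *some completion $\zeta=(\zeta_1,\dots,\zeta_n)$ satisfies $\|\Pi Z-\zeta\|\le C\sqrt t$;*
3. *every matrix $W$ satisfies $\|WH^{-1/2}\|_F^2\le14\|W\|_F^2+4\|WX\|_F^2$.*

*Proof.* The vector $XG^{-1}e_i$ lies in the span of the data, is orthogonal to $x_j$ for $j\ne i$, and has inner product $1$ with $x_i$. Hence
$$\tilde D_{ii}=1/(G^{-1})_{ii},\qquad x_i-\tilde x_i=\tilde D_{ii}XG^{-1}e_i,\qquad N=\tilde D-\tilde DG^{-1}\tilde D.\tag{4}$$

Put $G_0=D+Z^\top Z$. Both $G$ and $G_0$ are at least $\frac14I$, and they differ by at most $Ct$, so $\|G^{-1}-G_0^{-1}\|\le Ct$. The Woodbury identity gives
$$(G_0^{-1})_{ii}=D_{ii}^{-1}-D_{ii}^{-2}\,z_i^\top(I+ZD^{-1}Z^\top)^{-1}z_i .$$
The matrix $I+ZD^{-1}Z^\top$ preserves the range of $P$ and is at least $\frac14H^{-1}$ there. So the quadratic form is at most $4\|\hat z_i\|^2\le Ct$. This proves item 1.

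Since $\Pi X=0$, we have $\Pi Z=-\Pi\Xi$. Its Gram matrix is $N_0=J-JG^{-1}J$. From $\|J-\tilde D\|\le Ct$ and (4), we get $\|N_0-N\|\le Ct$. As $N_0\succeq0$, the eigenvalues of $N$ are at least $-Ct$, so $\|N_0-N_+\|\le Ct$.

Because $d-n\ge n$, the polar decomposition gives $\Pi Z=RN_0^{1/2}$ for an isometry $R$ from $\mathbb R^n$ into the range of $\Pi$. Take $\zeta=RN_+^{1/2}$. The square root inequality proves item 2.

For item 3, use Lemma C.2(2) on the range of $P$ and $H^{-1}\preceq2I$ on its complement:
$$\|WH^{-1/2}\|_F^2\le2\|W\|_F^2+2\|WZ\|_F^2 .$$
Now substitute $WZ=WX-W\Xi$ and use $\|\Xi\|^2\le3$. ∎

**Proposition C.4 (One Completion Is a Test Set).** *Fix $u,b,W_0$. With probability at least $1-\delta$, there is a completion $\zeta$ such that every $f(x)=F((W_0+W)x)$ with $\|W\|_S\le u$ and $\|W_\perp\|_F\le b$ satisfies*
$$\Big|\mathcal L_{\mathcal D}(f)-\frac1n\sum_i\ell\big(F(W_0x_i+W(\tilde x_i+\zeta_i)),y_i\big)\Big|\le\mathcal E(u,b)+\frac{C\Lambda u_0}{\gamma\sqrt n}.$$

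*Proof.* Work on the event of Lemma C.2, with $\zeta$ from Lemma C.3. Write $W_\parallel=AX^\top$, where $A=WXG^{-1}$. Then $\|A\|_F\le4\sqrt n\,u$ and $\|W_\parallel\|_F\le2\sqrt n\,u$. Since $H+T=I$,
$$Wx=\sum_ja_j\langle\hat x_j,\hat x\rangle+(W_\parallel H^{-1/2})\,T\hat x+(W_\perp H^{-1/2})\,\hat z+W_\perp\xi.\tag{5}$$

*Step 1: drop the last term.* We have $n\Sigma=TH^{-1}$, so $\|\Sigma(I-P)\|\le2\theta/n$. On a fresh input, $\mathbb E\|W_\perp\xi\|\le b\sqrt{2\theta/n}$. Dropping this term changes the test loss by at most $\Lambda/\gamma$ times that amount.

*Step 2: symmetrize.* The remaining network has the form in Lemma C.1, with
$$o(x)=W_0x,\qquad k(x,x')=\langle\hat x,\hat x'\rangle,\qquad\phi(x)=\big(\sqrt n\,u\,T\hat x,\ b\hat z\big),$$
$$V=\Big(\frac{W_\parallel H^{-1/2}}{\sqrt n\,u},\ \frac{W_\perp H^{-1/2}}b\Big).$$
If $u$ or $b$ is zero, we omit the corresponding terms. The maps $o,k,\phi$ do not depend on $S$. Lemma C.3(3) gives $\|V\|_F^2\le60+14$, so we may take $\nu=9$ and $\alpha=4\sqrt n\,u$. By (2),
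$$\mathbb E\|\phi\|^2\le nu^2\theta^2+b^2\theta,\qquad\alpha^2\,\mathbb Ek^2\le16u^2\theta^2 .$$
Apply Lemma C.1 and Markov's inequality with failure probability $\delta/2$. Uniformly over networks, the test loss is within the claimed error of the average loss at the preactivations
$$W_0x_i+W_\parallel x_i-D_{ii}a_i+W_\perp\Pi z_i .$$

*Step 3: pass to observable quantities.* By (4),
$$W_0x_i+W(\tilde x_i+\zeta_i)=W_0x_i+W_\parallel x_i-\tilde D_{ii}a_i+W_\perp\zeta_i .$$
By Lemma C.3, the root mean square difference between these two preactivations is at most
$$\frac{\|A\|_F\|\tilde D-D\|+b\|\Pi Z-\zeta\|}{\sqrt n}\le C\big(tu+b\sqrt{t/n}\big).$$
Multiply by $\Lambda/\gamma$ and recall that $\lambda=1/n$. ∎

### C.2 Proof of Main Results

**Proof of Theorem 3.1.** Take $b=0$ in Proposition C.4. ∎

**Proof of Theorem 3.2.** Fix $\epsilon>0$. Choose an orthogonal $Q=Q(S,f)$ that fixes the training inputs and satisfies $\mathcal L_{\mathcal D}(f\circ Q)\ge\mathcal L^{\rm orb}_{\mathcal D}(f,S)-\epsilon$.

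Given $U$, the sample $US$ is drawn from the rotated distribution $U\mathcal D$. On that distribution, the network $f\circ Q\circ U^{-1}$ has test loss $\mathcal L_{\mathcal D}(f\circ Q)$. By validity,
$$\Pr\big[B(f\circ Q\circ U^{-1},US)<\mathcal L^{\rm orb}_{\mathcal D}(f,S)-\epsilon\big]\le\delta .$$
Put $U'=UQ^{-1}$. Given $(S,f)$, this matrix is uniformly distributed. Moreover, $U'S=US$ and $f\circ U'^{-1}=f\circ Q\circ U^{-1}$. So the same inequality holds with $B(f\circ U^{-1},US)$. Let $\epsilon\to0$. ∎

**Proof of Theorem 3.3.** Apply Proposition C.4 with $W_0=0$. If $f$ is admissible and $Q$ is orthogonal and fixes the training inputs, then $f\circ Q$ is admissible. Hence
$$\Big|\mathcal L_{\mathcal D}(f\circ Q)-\frac1n\sum_i\ell\big(f(\tilde x_i+Q\zeta_i),y_i\big)\Big|\le\mathcal E(u,b).$$
Two tuples in the range of $\Pi$ with the same Gram matrix differ by an orthogonal map of that space. So $Q\zeta$ ranges over exactly the completions. Taking suprema over $Q$ proves the estimate. Item 1 follows from $\mathcal L_{\mathcal D}\le\mathcal L^{\rm orb}_{\mathcal D}$, and item 2 follows from Theorem 3.2. ∎

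**Proof of Corollary 3.5.** Let $F\circ W\in\mathcal M_\epsilon(S)$. Replacing $W$ by $W_\parallel/\|W_\parallel\|_F$ divides the margin by $\|W_\parallel\|_F$. The result cannot exceed $\gamma^*(S)$, so $\|W_\parallel\|_F\ge1-\epsilon$ and $\|W_\perp\|_F^2\le2\epsilon$.

The set $\mathcal M_\epsilon(S)$ is invariant under rotations that fix the data. Its largest test loss therefore equals its largest orbit loss. Apply Theorem 3.3. ∎

**Proof of Theorem 3.8.** Put $\alpha=(\rho\sqrt n)^{-1/2}$. Apply Lemma C.1 with $o=\phi=0$ and $k(x,x')=\langle x,x'\rangle$. It shows that $\hat f$ has expected excess loss at most $16\Lambda\alpha\rho/\gamma+4/\sqrt n$ over the best network with first layer $AX^\top$, $\|A\|_F\le\alpha$. Since $\alpha\rho=(\rho^2/n)^{1/4}$, it remains to approximate any $W$ with $\|W\|_F\le1$ by such a layer.

For a function $g$ with values in the unit ball of $\mathbb R^m$, put $M_g=\mathbb E\,g(x)x^\top$. The minimax theorem gives
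$$\min_{\|A\|_F\le\alpha}\mathbb E_x\|(W-AX^\top)x\|\le\sup_g\big(\|M_g\|_F-\alpha\|M_gX\|_F\big).\tag{6}$$
Write $\mathbb E_n$ for the sample average, and let
$$\Delta=\sup_{\|e\|\le1}(\mathbb E-\mathbb E_n)\,|\langle\Sigma^{1/2}e,x\rangle| .$$
Symmetrization and contraction give $\mathbb E\Delta\le2\sqrt{\operatorname{tr}\Sigma^2/n}\le2\rho/\sqrt n$.

Let $h$ be a standard Gaussian vector. Then $\|M_gx\|=\sqrt{\pi/2}\,\mathbb E_h|\langle M_g^\top h,x\rangle|$. Also $M_g^\top h=\Sigma^{1/2}e_h$ for some $e_h$ with $\|e_h\|^2\le\mathbb E_x\langle h,g(x)\rangle^2$, so $\mathbb E_h\|e_h\|\le1$. Therefore
$$\|M_g\|_F^2=\mathbb E\langle g(x),M_gx\rangle\le\mathbb E\|M_gx\|\le\|M_gX\|_F/\sqrt n+2\Delta .$$
Taking square roots gives
$$\|M_g\|_F\le\alpha\|M_gX\|_F+\frac1{4\alpha\sqrt n}+\sqrt{2\Delta}.$$
So (6) has expectation at most $C(\rho^2/n)^{1/4}$. Multiply by $\Lambda/\gamma$. ∎

## D Proofs for the Linear Problem

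**Proof of Theorem 3.6.** In this proof, $\xi_i=x_i-y_i\mu$ and $J$ is the Gram matrix of these vectors, so $G=yy^\top+J$. The assumptions give
$$n/d\le\eta^2,\qquad\sigma^2/\kappa\le\eta^2,\qquad t=C\kappa\eta\ \text{ in (1)}.$$
With probability at least $1-3e^{-n}\ge1-\delta$, we have $\|J/(d\sigma^2)-I\|\le C\sqrt{n/d}$ (Glasgow et al., 2022, Appendix B). This deviation is at most $(1-\kappa)/2$. We work on this event.

*Part 1.* Every $w$ with $\|w\|\le1$ has $\|w\|_S^2\le\|G\|/n\le3/\kappa$. In particular, $\gamma^*\le\sqrt{3/\kappa}$. By the KKT conditions, the unit max-margin classifier is $w^*=\sum_jc_jy_jx_j$, with $c_j\ge0$ and $\sum_jc_j=1/\gamma^*$. Thus $\langle w^*,\mu\rangle=1/\gamma^*\ge\sqrt{\kappa/3}$.

If $w$ has margin at least $(1-\kappa/200)\gamma^*$, then $\langle w,w^*\rangle\ge1-\kappa/200$, so $\|w-w^*\|\le\sqrt\kappa/10$. Hence $w$ is admissible and $\langle w,\mu\rangle\ge0.47\sqrt\kappa$.

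On a fresh example, $\langle w,\xi\rangle$ has variance at most $\sigma^2$. Chebyshev's inequality bounds the ramp loss by $25\sigma^2/\kappa\le25\eta^2$. Rotations fixing the data preserve the margin, so the orbit loss obeys the same bound. Finally, $\mathcal E(u,b)\le C(\eta+\sqrt\eta)$. Apply Theorem 3.3.

*Part 2.* Put $p=y^\top J^{-1}y$. Then $p\le2\kappa/(1+\kappa)\le(1+\kappa)/2$. Since $X^\top\mu=y$, the projection of $\mu$ onto the span has squared norm $y^\top G^{-1}y=p/(1+p)$. The reflection $Q=I-2\Pi$ fixes the data, and
$$\langle Q\mu,\mu\rangle=\frac{p-1}{p+1}\le-\frac{1-\kappa}4 .$$
By Chebyshev's inequality, the classifier $Q\mu$ has $0/1$ loss at least $1-16\sigma^2/(1-\kappa)^2$.

Apply Theorem 3.2 to a fixed $\mu$ and the algorithm that always returns it. The rotation $U$ makes the ground truth uniform on the sphere. ∎

**Proof of Proposition 3.7.** Given $S$, the law of $\mu$ is $N(\bar\mu,I/(2n))$, where $\bar\mu=\frac1{2n}\sum_iy_ix_i$. Let $\mu'$ be an independent draw from this law. Let $E$ consist of the vectors in the span of the data that are orthogonal to $\bar\mu$ and $\mu'$. Its dimension lies between $n-2$ and $n$, and it is independent of $\mu$ given $S$.

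Let $w$ be the normalized projection of $\mu$ onto $E$. Then $\langle w,\mu'\rangle=0$, and $2n\langle w,\mu\rangle^2$ is $\chi^2_{\dim E}$. With probability at least $2/3$, we have $\langle w,\mu\rangle\in[\frac12,1]$ and the matrix with columns $x_i-y_i\mu$ has norm at most $3\sqrt d$. On this event, $\|w\|_S\le4\sqrt{d/n}$.

The test margin of $w$ is $N(s,1)$, with $s=\langle w,\mu\rangle$ under $\mu$ and $s=0$ under $\mu'$. For $s\in[0,1]$, the expected ramp loss decreases at rate
$$\frac{\Pr[0<N(s,1)<\gamma]}\gamma\ge\frac1{3\gamma}.$$
The two test losses therefore differ by at least $1/(6\gamma)$, and $\widehat{\mathcal L}(w,S)$ misses one of them by at least $1/(12\gamma)$. Since $(S,\mu)$ and $(S,\mu')$ have the same law, the stated failure has probability at least $1/3$. ∎
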